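# When Exactly Is Spurious Correlation Removal Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) showed that an identifiable invariant direction can be hard to recover, assuming a black-box primitive that they do not derive from a standard conjecture. We remove the primitive. Under the Planted Clique conjecture, we construct samplable, well-conditioned linear-Gaussian instances whose invariant direction is recovered exactly from $O(\log d)$ samples by exhaustive search. Yet no polynomial-time algorithm beats the overlap of least squares by any constant, even given the population distributions. The same holds with two environments if one is a Gaussian mixture. We also determine the cost of the Gaussian problem. With invariance margin $\Delta$, recovery takes time $|\mathcal E|^{O(1/\Delta)}\mathrm{poly}(d)$, and the exponent is optimal under the quasi-polynomial form of the conjecture.

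## 1 Introduction

A predictor that relies on unstable correlations can fail when the environment changes. Invariant learning compares several environments in order to find features whose relation to the label is the same in all of them (Peters et al., 2016; Arjovsky et al., 2019). We ask when such features, if identifiable, can be found efficiently.

Zhou et al. (2026, Theorems 3.8–3.9) give a conditional negative answer for one-dimensional invariant subspaces. They assume a hard supervised sparse recovery problem and transfer its hardness, with Planted Clique serving only as motivation. Their hard instances are separate from the Gaussian model of their statistical theory. We prove the separation from Planted Clique itself, inside that model, and with stronger conclusions.

| | Zhou et al. (2026) | Theorem 3.10 |
|---|---|---|
| Assumption | black-box primitive | Planted Clique |
| Distributions | those of the primitive | Gaussian, or one Gaussian and one mixture |
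| Samples for exhaustive search | polynomial | $O(\log d)$, exact recovery |
| Efficient learner receives | samples | population parameters |
| Excluded error (maximum $\sqrt2$) | some constant below $1/2$ | any prescribed constant below $\sqrt2$ |

Our second finding is that the *invariance margin* $\Delta$ governs the running time in the Gaussian model. The margin bounds from below the invariance gap of every predictive direction far from the truth. Constant margin makes recovery polynomial, while a margin that vanishes arbitrarily slowly already permits conditional hardness.

There are three contributions. The first is the average-case separation above, which extends to out-of-distribution prediction by nonlinear predictors. The second is that the worst-case separation in the Gaussian model is equivalent to $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The third is an algorithm with running time $|\mathcal E|^{O(1/\Delta)}\mathrm{poly}(d)$, together with a matching conditional lower bound. Proofs appear in Appendix B.

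## 2 Problem Formulation

We use the framework of Zhou et al. (2026) with $k=1$, and represent lines by unit vectors. The Frobenius distance between their projectors satisfies $\operatorname{dist}(u,v)^2=2-2\langle u,v\rangle^2$.

**Definition 2.1 (SC Instance).** A *spurious correlation instance* consists of laws $(\mathbb P_e)_{e\in\mathcal E}$ of $(X,Y)\in\mathbb R^d\times\mathbb R$ and a unit vector $v$. Given $v^\top X$, the law of $Y$ is the same in all environments, and the law of $(I-vv^\top)X$ is not.

**Assumption 2.2 (Regular Gaussian Model).** Each $\mathbb P_e$ is Gaussian, and the law of $(v^\top X,Y)$ does not depend on $e$. For a constant $K$, each $\mathbb P_e$ has mean of norm at most $K$ and covariance eigenvalues in $[1/K,K]$.

For an orthonormal basis $(b_j)$ of $v^\perp$, the *environment separation* $\gamma$ is defined by
$$\gamma^2=\mathbb E\max_{j,e,e'}\big(\mathbb E_e[b_j^\top X\mid v^\top X]-\mathbb E_{e'}[b_j^\top X\mid v^\top X]\big)^2 .$$
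Let $R^2(u)$ be the squared correlation of $Y$ and $u^\top X$ in the first environment. The *invariance gap* is
$$\mathcal I_{\rm gap}(u)=\max_{e\ne e'}\mathbb E_e\,\mathrm{KL}\big(\mathbb P_e(Y\mid u^\top X)\,\|\,\mathbb P_{e'}(Y\mid u^\top X)\big).$$

**Definition 2.3 (Identifiability and Margin).** An instance is *identifiable* if $\pm v$ are the only unit vectors with $R^2>0$ and $\mathcal I_{\rm gap}=0$. It has *margin* $\Delta\in(0,1]$ at level $\tau>0$ and radius $\delta$ if $R^2(v)\ge\tau$ and
$$R^2(u)\ge\tau/2,\quad \operatorname{dist}(u,v)\ge\delta\quad\Longrightarrow\quad \mathcal I_{\rm gap}(u)\ge\Delta .$$

When both properties hold, $\pm v$ uniquely maximize the invariance–predictivity score $\min\{R^2(u),\tau\}-\mathcal I_{\rm gap}(u)/\Delta$. Directions at distance at least $\delta$ score at least $\tau/2$ less.

**Goal and conventions.** The goal is to estimate $v$. Matrix norms are operator norms unless marked, and $\log$ has base two. The symbol $\mathbb E_a$ denotes a uniform average over an index. We treat Gaussian sampling and eigendecompositions as exact; polynomially many bits of precision suffice.

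## 3 The Computational-Statistical Gap

**Hypothesis 3.1 (Planted Clique).** For some $c_\star\in(0,1/2)$, no randomized polynomial-time algorithm recovers a clique of size $\kappa=\lceil m^{c_\star}\rceil$ planted in $G(m,1/2)$ with probability $1-o(1)$. The *strong form* asserts the same for time $m^{o(\log m)}$.

The strong form follows from the Strongish Planted Clique Hypothesis of Manurangsi et al. (2021). It is used only in Theorem 4.3.

### 3.1 A Planted Constraint Primitive

Our intermediate problem is a constraint satisfaction problem (CSP) whose hardness can be derived.

**Definition 3.2 (Rigid CSP).** A CSP consists of relations $\Pi_{ab}\subseteq[q]^2$ for $(a,b)\in[s]^2$. For $\iota\in[q]^s$, let $\operatorname{viol}(\iota)$ be the fraction of pairs with $(\iota_a,\iota_b)\notin\Pi_{ab}$. Fix a solution $\iota^*$, so that $\operatorname{viol}(\iota^*)=0$. For $\xi\in(0,1]$, the CSP is *$\xi$-rigid* if
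$$\operatorname{viol}(\iota)\ge\xi\Pr_a[\iota_a\ne\iota_a^*]\quad\text{for all }\iota .$$
An *$(\ell,\varphi)$-cover* is a family of lists $\Lambda_a\subseteq[q]$, each of size at most $\ell$, with $\iota^*_a\in\Lambda_a$ for at least $\varphi s$ indices $a$.

**Lemma 3.3 (Average-Case Primitive).** Fix $\ell$ and $\varphi>0$, and let $1\le s(m)\le\log m$ be efficiently computable. There is a distribution of CSPs with planted solutions, with $q\ge m$ and $\log q=\Theta(\log^2m/s)$, that is samplable in time $\mathrm{poly}(q)$ and has these properties.

1. The CSP is $\frac1{33}$-rigid with probability $1-o(1)$.
2. If a time-$T$ algorithm finds an $(\ell,\varphi)$-cover with probability bounded away from zero, then the clique of Hypothesis 3.1 can be recovered with probability $1-o(1)$ in time $T\cdot\mathrm{poly}(q)$.

**Lemma 3.4 (Worst-Case Primitive).** Fix $\ell$ and $\varphi>0$. If a polynomial-time algorithm finds an $(\ell,\varphi)$-cover of every uniquely solvable CSP with probability $2/3$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.

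### 3.2 Embedding into Gaussian Environments

A covariance perturbation $A$ is invisible along $u$ exactly when $u^\top Au=0$. We therefore express the CSP as quadratic equations and use them as perturbations.

Fix constants $\rho,\alpha,\delta\in(0,1)$ with $\rho+\alpha<1$. Implied constants may depend on them. Put
$$\eta=\frac{\min(\alpha,\delta)}7,\qquad\theta=\sqrt{1-\rho^2-2\eta^2},\qquad\beta=\frac{\alpha^2}{32},\qquad L=\Big\lceil\frac{2\ln(2q)}{\beta^2}\Big\rceil .$$
Choose a code $C:[q]\to\{\pm1\}^L$ with $|\langle C(i),C(j)\rangle|\le\beta L$ for $i\ne j$. By Hoeffding's inequality, each codeword excludes at most a $1/q$ fraction of the cube. Greedy selection therefore finds $C$ in time $\mathrm{poly}(q)$.

**Construction 3.5 (Hard SC Families).** Take a CSP with solution $\iota^*$, and let $d=2+sL+sq+s^2q^2$. Write each $u\in\mathbb R^d$ whose first coordinate $u_0$ is nonzero as
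$$u=t\Big(\rho,\ w,\ \frac{\theta y}{\sqrt{sL}},\ \frac{\eta x}{\sqrt s},\ \frac{\eta z}{s}\Big),\qquad t=\frac{u_0}\rho .$$
Here $w\in\mathbb R$, $y_a\in\mathbb R^L$, $x_a\in\mathbb R^q$ and $z_{ab}\in\mathbb R^{[q]^2}$ for $a,b\in[s]$. The unit vector $v$ has $t=1$, $w=0$ and $y_a=C(\iota_a^*)$. Its blocks $x_a$ and $z_{ab}$ are the indicator vectors of $\iota_a^*$ and $(\iota_a^*,\iota_b^*)$.

*Tests.* The four *scalar tests* are
$$g_1=w,\qquad g_2=\mathbb E_{a,b}\sum_{(i,j)\notin\Pi_{ab}}z_{abij}^2,\qquad g_3=\mathbb E_{a,b}\|z_{ab}\|^2-1,$$
$$g_4=\frac1q\Big(\mathbb E_a\sum_ix_{ai}+\mathbb E_{a,b}\sum_{i,j}z_{abij}-2\Big).$$
Put $\hat y_{al}=\sum_ix_{ai}^2C_l(i)$. Define three $s\times L$ *tables*
$$F^1_{al}=\|x_a\|^2-1,\qquad F^2_{al}=y_{al}^2-1,\qquad F^3_{al}=y_{al}-\hat y_{al},$$
and, for each $l\in[L]$, two $s\times s$ tables
$$F^{4,l}_{ab}=\sum_{i,j}z_{abij}^2C_l(i)-\hat y_{al},\qquad F^{5,l}_{ab}=\sum_{i,j}z_{abij}^2C_l(j)-\hat y_{bl}.$$
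An *entry test* is an entry of a table divided by the number of entries in that table. A *signed test* is $\mathbb E_{a,j}\,\sigma_a\sigma'_jF_{aj}$, where $F$ is a table and $\sigma,\sigma'$ are sign vectors.

Each test $f$ has degree at most two, so $t^2f$ is a quadratic form in $u$. Define a symmetric matrix $A_f$ by $u^\top A_fu=c_0t^2f$, where $c_0>0$ is a small constant.

*Environments.* Let $\mathsf P_A$ be the law of
$$Y\sim\mathcal N(0,1),\qquad X=\rho^{-1}Ye_0+\zeta,\qquad \zeta\sim\mathcal N(0,I+A)\text{ independent of }Y,$$
where $e_0$ is the first coordinate vector. The first environment is $\mathsf P_0$. The others depend on the type of the instance.

- **Type I** includes $\mathsf P_{A_f}$ for each scalar or entry test. Thus $|\mathcal E|=O(s^2L)$.
- **Type II**, defined when $s\le L$, includes $\mathsf P_{A_f}$ for each scalar or signed test. Thus $|\mathcal E|=O(L4^L)=\mathrm{poly}(q)$.
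- **Type III** has just one further environment, a mixture of the laws $\mathsf P_{A_f}$. Each scalar test has weight $1/8$, and the entry tests share the remaining weight equally.

All these laws can be computed and sampled in time $\mathrm{poly}(d)$ from the CSP, without knowing $\iota^*$.

**Lemma 3.6 (Valid SC Instance).** For small enough $c_0$, each type is an SC instance with $\gamma=\Theta(1)$, in any orthonormal basis of $v^\perp$ containing the $w$-axis. In every environment, $v^\top X$ equals $Y$ plus independent standard Gaussian noise, so $R^2(v)=1/2$. Types I and II satisfy Assumption 2.2.

**Lemma 3.7 (Margin).** If the CSP is $\xi$-rigid, each type is identifiable. At level $1/2$ and radius $\delta$, the three types have margins
$$\Delta_{\rm I}=\Omega\Big(\frac{\xi^2}{(s^2L)^2}\Big),\qquad\Delta_{\rm II}=\Omega\Big(\frac{\xi^2}s\Big),\qquad\Delta_{\rm III}=\Omega\Big(\frac{\xi^4}{(s^2L)^6}\Big).$$

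The Type II margin does not depend on the alphabet size. This is what makes the lower bound in Section 4 tight.

### 3.3 Statistical Learnability vs. Computational Hardness

**Lemma 3.8 (Statistical Learnability).** Suppose the CSP has a unique solution. An exhaustive-search learner that knows the construction, but not the relations, recovers $v$ exactly from $O(\log d)$ samples in total, with probability at least $1-1/d$.

**Lemma 3.9 (Reduction Correctness).** From any unit vector $u$ with $|\langle u,v\rangle|\ge\rho+\alpha$, one can compute a $(32/\alpha^2,\alpha^2/16)$-cover in time $\mathrm{poly}(d)$.

**Theorem 3.10 (Computational Hardness from Planted Clique).** Assume Hypothesis 3.1, and fix $\rho,\alpha,\delta\in(0,1)$ with $\rho+\alpha<1$. There are three samplable distributions of SC instances with $k=1$ and $\gamma=\Theta(1)$:

| Model | Environments | Margin |
|---|---|---|
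| regular Gaussian | $O(\log^3d)$ | $1/\mathrm{polylog}(d)$ |
| regular Gaussian | $\mathrm{poly}(d)$ | $\Omega(1/\log d)$ |
| one Gaussian, one Gaussian mixture | $2$ | $1/\mathrm{polylog}(d)$ |

Each has the following properties.

- **(a)** With probability $1-o(1)$, the instance is identifiable and has the stated margin at level $1/2$ and radius $\delta$.
- **(b)** Exhaustive search recovers $v$ exactly from $O(\log d)$ samples with probability $1-o(1)$.
- **(c)** Population least squares in the first environment gives a direction with overlap $\rho$. No randomized polynomial-time algorithm outputs a unit $u$ with $|\langle u,v\rangle|\ge\rho+\alpha$ with probability bounded away from zero, even given the parameters of all environments.

**Theorem 3.11 (Worst-Case Gap).** Instances of Types I and III built from uniquely solvable CSPs are identifiable, have margin $d^{-O(1)}$, and satisfy (b). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, neither class admits a polynomial-time algorithm that attains overlap $\rho+\alpha$ with probability $2/3$ on every instance.

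The obstruction also applies to learners that never output a subspace. Consider the test environment
$$X\sim\mathcal N(0,2I),\qquad Y\mid X\sim\mathcal N(v^\top X/2,\ 1/2).$$
It has the same law of $(v^\top X,Y)$ as the training environments. The invariant predictor has squared error $1/2$ there, and the zero predictor has error $1$.

**Corollary 3.12 (Out-of-Distribution Prediction).** In the setting of Theorem 3.10, no polynomial-time learner outputs, with probability bounded away from zero, a polynomial-time predictor $\hat Y:\mathbb R^d\to[-d,d]$ with test error at most $1-(\rho+2\alpha)^2/2$.

Since $\rho$ and $\alpha$ can be arbitrarily small, efficient learners gain almost nothing over predicting zero.

## 4 Tractability Conditions

Every hard family above has vanishing margin. In the Gaussian model this is unavoidable, because of the following optimization result.

**Proposition 4.1 (Quadratic Feasibility).** Let $p_j(u)=u^\top B_ju+b_j^\top u+c_j$ for $j\le M$, where $M\ge2$ and $\|B_j\|,\|b_j\|,|c_j|\le1$. Suppose some unit $v$ satisfies $p_j(v)\le0$ for all $j$. For $\varepsilon\in(0,1)$, one can find a unit $u$ with $\max_jp_j(u)\le\varepsilon$, with probability $0.99$, in time $M^{O(1/\varepsilon^2)}\mathrm{poly}(d)$.

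**Theorem 4.2 (Margin Implies Tractability).** Under Assumption 2.2, suppose the instance has margin $\Delta$ at level $\tau$ and radius $\delta$. Given $K,\tau,\Delta$, an algorithm finds $u$ with $\operatorname{dist}(u,v)<\delta$, with probability $0.9$, using
$$O\Big(\frac{d+\log|\mathcal E|}\Delta\Big)\text{ samples per environment and time }|\mathcal E|^{O(1/\Delta)}\mathrm{poly}(d).$$
The implied constants depend only on $K$ and $\tau$.

The theorem requires no sparsity, eigengap or axis alignment.

**Theorem 4.3 (The Exponent Is Optimal).** Assume the strong form of Hypothesis 3.1. Let $s(m)\le\log m$ be efficiently computable and tend to infinity, however slowly. There is a samplable distribution of regular Gaussian instances with $d\ge m$, $|\mathcal E|=\mathrm{poly}(d)$ and, with probability $1-o(1)$, margin $\Delta=\Theta(1/s)$. On it, no algorithm with running time $(d|\mathcal E|)^{o(1/\Delta)}$ attains overlap $\rho+\alpha$ with probability bounded away from zero.

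For $\rho+\alpha\le0.7$, this rules out the recovery guarantee of Theorem 4.2 in that time.

**Corollary 4.4 (Necessity of the Other Conditions).** Consider regular Gaussian instances with $|\mathcal E|,1/\Delta\le\mathrm{poly}(d)$ and constant $\tau$. Recovery within distance $\delta$ takes polynomial time and samples if either $\mathsf{NP}\subseteq\mathsf{BPP}$ or $|\mathcal E|=O(1)$.

Thus the assumption of Theorem 3.11 is necessary for the Gaussian class, and the two-environment family cannot be made regular Gaussian.

**Related Work.** The closest lower bounds are those of Zhou et al. (2026) and the worst-case results of Gu et al. (2025) for invariant variable selection. Appendix A compares them with ours and credits the techniques we use.

## 5 Conclusion

Planted Clique alone implies a computational–statistical gap for spurious correlation removal, and the gap occurs in the well-conditioned Gaussian model. Under the strong form of the conjecture, the optimal running-time exponent in that model is $\Theta(1/\Delta)$ for polynomially many environments and margins down to order $1/\log d$. The corresponding question for $k>1$ remains open.

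**Limitations.** We bypass the primitive of Zhou et al. and do not prove it. Our two-environment family has an inverse-polylogarithmic margin in KL divergence, whereas their primitive postulates a constant margin for its own score. The lower bounds concern constructed instances, and the algorithm's constants are large.

## Appendix A. Additional Related Work and Positioning

### A.1 Hardness of invariant learning

Gu et al. (2025) prove that finding an invariant set of coordinates in a two-environment linear model is NP-hard, even under identifiability. They also deduce limits on estimation error. Theorem 3.11 is a subspace counterpart of their result and shares its use of unique satisfiability. Our main results go further in proving average-case hardness, identifying the best efficiently achievable overlap on the hard family, and matching upper and lower bounds in the margin.

### A.2 Ingredients of the reduction

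Passing to random subgraphs and amplifying success follows the shrinking reductions of Hirahara and Shimizu (2024). Using vertex tuples as labels is in the spirit of Manurangsi et al. (2021). Encoding assignments in the coordinates of a unit vector is familiar from unentangled quantum proofs (Aaronson et al., 2008). Protecting a witness by a list-decodable code is due to Kumar and Sivakumar (1999). The signed tests use the argument behind Littlewood's mixed-norm inequality, and Lemma 3.9 uses a Johnson-type bound.

### A.3 Quadratic optimization on the sphere

Barak et al. (2017) push a relaxation towards rank one by reweighting. Malavolta (2026), Jeronimo et al. (2026), and Bernasconi and Malavolta (2026) obtain polynomial-time separability algorithms at constant Frobenius accuracy. Gay et al. (2026) place a succinct version of our feasibility problem in QMA through a dimension-free bound for symmetric tensors. We are not aware of an earlier bound of the form in Proposition 4.1.

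Our sign rounding is classical (Nemirovski et al., 1999). The log-determinant is a standard rank surrogate (Fazel et al., 2003), although we maximize it and use it as a branching potential.

## Appendix B. Complete Proofs

### B.1 Proof of Lemma 3.3

Let $K_0$ be a large constant depending on $\varphi$. Put
$$N=\lfloor m/\kappa\rfloor,\qquad r=\lceil K_0\log m/s\rceil,\qquad h=sr,\qquad q=N^r .$$
For large $m$ we have $N\ge\sqrt m$, $Nh=o(m)$, and $K_0\log m\le h\le(K_0+1)\log m$. This gives the claimed bounds on $q$.

**The distribution.** Take $h$ parts of $N$ vertices each, and plant one uniform vertex in each part. Join all planted vertices. Join every other pair from distinct parts independently with probability $1/2$. A *transversal* is a choice of one vertex from each part.

Divide the parts into $s$ groups of $r$. A label for group $a$ chooses one vertex from each of its parts. Put $(i,j)\in\Pi_{ab}$ if each vertex of $i$ is adjacent to each vertex of $j$ lying in a different part. The planted transversal is a solution $\iota^*$.

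**Typical events.** The following hold together with probability $1-o(1)$.

- **(G1)** Every unplanted vertex has at most $3h/4$ planted neighbors. By Hoeffding's inequality, this fails with probability at most $me^{-(h-1)/8}$.
- **(G2)** Every transversal with $j\ge1$ unplanted vertices misses at least $j(h-1)/8$ edges. At least $j(h-1)/2$ of its pairs are fair coins, so this fails with probability at most $\sum_{j\ge1}m^je^{-j(h-1)/16}$.
- **(G3)** Every set of at least $\varphi h$ planted vertices has fewer than $w_0=\lceil4/\varphi\rceil$ unplanted common neighbors. This fails with probability at most $2^hm^{w_0}2^{-w_0\varphi h}\le2^{-h}$.

**Rigidity.** Let $\iota$ select $j$ unplanted vertices. Suppose $j\le h/8$. By (G1), each of them is nonadjacent to at least $h/8$ selected planted vertices, which occupy at least $s/8$ groups. Hence $\operatorname{viol}(\iota)\ge\frac18\Pr_a[\iota_a\ne\iota_a^*]$.

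If $j>h/8$, then (G2) gives at least $h(h-1)/32$ ordered nonadjacent pairs. Each ordered pair of groups contains at most $r^2$ of them. Hence $\operatorname{viol}(\iota)\ge(h-1)/(32h)\ge1/33$.

**From a cover to the transversal.** Enumerate the at most $(\ell+1)^s=\mathrm{poly}(m)$ partial assignments drawn from the lists. One of them consists of at least $\varphi h$ planted vertices. By (G3), it has at most $2^{w_0}$ completions by common neighbors. Check all completions of each partial assignment that has at most this many. By rigidity, the only clique found is the planted transversal.

A cover algorithm therefore yields an algorithm $\mathcal A$ that finds the planted transversal with probability at least some constant $p>0$.

**From the transversal to the clique.** Let $G$ be the graph of Hypothesis 3.1, and condition on its planted set $S$. A *trial* chooses a uniform injection $\pi:[h]\times[N]\to[m]$ and runs $\mathcal A$ on the resulting $h$-partite graph. It then adds the common neighbors in $G$ of the returned vertices, and accepts if the result is a $\kappa$-clique.

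Call $\pi$ *good* if each part contains exactly one vertex of $S$. In falling-factorial notation, for large $m$,
$$\Pr[\pi\text{ good}]=\frac{N^h(\kappa)_h(m-\kappa)_{Nh-h}}{(m)_{Nh}}\ge\Big(\frac{N(\kappa-h)}m\Big)^h\Big(1-\frac\kappa{m-Nh}\Big)^{Nh}\ge3^{-h}.$$
Given goodness, the partite graph has exactly the distribution above. Let $f_\pi(G)$ be the success probability of $\mathcal A$, and let $\bar f$ be its average over good $\pi$. Then $\mathbb E\bar f\ge p$.

These are functions of the independent fair bits indexed by pairs not contained in $S$. A fixed vertex outside $S$ lies in the image of a good $\pi$ with probability $(N-1)h/(m-\kappa)\le h/\kappa$. For a nonempty set $U$ of such pairs, the Fourier coefficient $\hat f_\pi(U)$ vanishes unless the image contains all their endpoints. Cauchy–Schwarz and Parseval give
$$\operatorname{Var}\bar f=\sum_{U\ne\emptyset}\big(\mathbb E_\pi\hat f_\pi(U)\big)^2\le\frac h\kappa\,\mathbb E_\pi\sum_U\hat f_\pi(U)^2\le\frac h\kappa .$$
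Thus $\bar f(G)\ge p/2$ with probability $1-o(1)$.

For fixed good $\pi$, its planted vertices have a common neighbor outside $S$ with probability at most $m2^{-h}=o(1)$. By Markov's inequality, with probability $1-o(1)$ this affects at most a $p/4$ fraction of good injections. For such typical $G$, each trial returns $S$ with probability at least $3^{-h}p/4$. Hence $m3^h=\mathrm{poly}(m)$ trials suffice.

Finally, with probability $1-o(1)$, the graph outside $S$ has no clique of size $3\log m$, and no vertex outside $S$ has more than $3\kappa/4$ neighbors in $S$. Then $S$ is the only $\kappa$-clique, so no trial accepts a different set. ∎

### B.2 Proof of Lemma 3.4

We use two published results.

- *Valiant and Vazirani (1986).* If satisfying assignments of uniquely satisfiable circuits can be found in randomized polynomial time, then $\mathsf{NP}=\mathsf{RP}$.
- *Guruswami and Sudan (1999).* Given at most $M$ distinct points of $\mathbb F_q^2$, one can list in polynomial time all polynomials of degree at most $n$ passing through more than $\sqrt{nM}$ of them.

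Take a uniquely satisfiable fan-in-two circuit with $n$ inputs. Choose a prime $q=O(n)$ with $q>\max(8,4n\ell/\varphi^2)$. View the inputs as the coefficients of a polynomial $P$ over $\mathbb F_q$, and add gates computing the binary digits of every value $P(j)$.

Introduce one CSP variable for each input and each gate, holding its input and output bits. Binary relations enforce correct gates, agreement along wires, and acceptance. Let $n'$ be the number of these variables. Add $J=\lceil2n'/\varphi\rceil$ blocks of $q$ variables, and tie variable $j$ of each block to the digits of $P(j)$. The resulting CSP has a unique solution.

A cover is correct on at least $\varphi Jq-n'\ge\varphi Jq/2$ block variables. In some block, the lists therefore give at most $\ell q$ points, of which at least $\varphi q/2>\sqrt{n\ell q}$ lie on $P$. List decoding every block and checking the candidates finds the satisfying assignment. ∎

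### B.3 Proof of Lemma 3.6

Let
$$\nu=1+w^2+\mathbb E_{a,l}y_{al}^2+\mathbb E_a\|x_a\|^2+\mathbb E_{a,b}\|z_{ab}\|^2,$$
so that $t^2\nu=O(\|u\|^2)$. Each scalar test is $O(\nu)$ in absolute value; for $g_4$, use $|\sum_{i,j}z_{abij}|\le q\|z_{ab}\|$. The mean absolute entry of each table is also $O(\nu)$, and it bounds that table's entry and signed tests. A small enough constant $c_0$ therefore ensures $\|A_f\|\le1/2$ for all $f$.

Every test vanishes at $v$. Hence $v^\top X=Y+v^\top\zeta$ with $v^\top\zeta\sim\mathcal N(0,1)$ in every environment and mixture component. The map $(\zeta,Y)\mapsto(X,Y)$ and its inverse have norm at most $1+1/\rho$. This gives Assumption 2.2 for Types I and II.

Under $\mathsf P_A$,
$$\mathbb E[X\mid v^\top X]=\tfrac12\big(\rho^{-1}e_0+v+Av\big)\,v^\top X .$$
In the mixture, the component is independent of $v^\top X$, so the formula holds with the mean of $A$. The $w$-coordinate of $A_fv$ equals $c_0/2$ for $f=g_1$ and zero for all other tests. Since $\|Av\|\le1/2$, we obtain $\gamma=\Theta(1)$. In particular, the spurious conditional law varies across environments. ∎

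### B.4 Proof of Lemma 3.7

Let $u$ be a unit vector. Then $R^2(u)=t^2/(1+t^2)$, so we may assume $t\ne0$. Define the *defect*
$$D=\sum_{i=1}^4|g_i|+\sum_{i=1}^5\mathbb E|F^i|,$$
where each average runs over all indices, including $l$.

**Step 1: decoding an assignment.** Let $\pi_a(i)=x_{ai}^2/\|x_a\|^2$, or any distribution if $x_a=0$. Let $\iota_a$ maximize $\pi_a$, and put $\bar y_a=\sum_i\pi_a(i)C(i)$. Entrywise,
$$|\hat y-\bar y|\le|F^1|,\qquad\big|1-|y|\big|\le|F^2|,\qquad|y-\hat y|=|F^3| .$$
Thus $\mathbb E(1-\bar y^2)\le2\,\mathbb E(1-|\bar y|)\le2D$. Since $\beta\le1/2$,
$$\mathbb E_l\bar y_{al}^2\le\|\pi_a\|^2+\beta(1-\|\pi_a\|^2)\le\tfrac12\big(1+\pi_a(\iota_a)\big).$$
It follows that $\mathbb E_a(1-\pi_a(\iota_a))\le4D$, and so $\mathbb E|\bar y_{al}-C_l(\iota_a)|\le8D$. Both $\hat y$ and $y$ are therefore within $9D$ of these codewords in mean absolute value. For a sign $\sigma$ we have $(y-\sigma)^2=y^2-1-2\sigma(y-\sigma)$. Hence
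$$\mathbb E_{a,l}\big(y_{al}-C_l(\iota_a)\big)^2\le19D.\tag{1}$$

**Step 2: the assignment has few violations.** Put
$$\epsilon_{ab}=\mathbb E_l\Big|\sum_{i,j}z_{abij}^2C_l(i)-C_l(\iota_a)\Big| .$$
Step 1 and the tables $F^{4,l}$ give $\mathbb E\epsilon_{ab}\le10D$.

Let $o_{ab}$ be the squared mass of $z_{ab}$ on $i\ne\iota_a$, and $o'_{ab}$ its squared mass on $j\ne\iota_b$. Correlating with $C(\iota_a)$ yields
$$1-\epsilon_{ab}\le\sum_{i,j}z_{abij}^2\frac{\langle C(i),C(\iota_a)\rangle}L\le\|z_{ab}\|^2-\frac{o_{ab}}2 .$$
Averaging and using $g_3$ gives $\mathbb Eo_{ab}\le22D$. The tables $F^{5,l}$ likewise give $\mathbb Eo'_{ab}\le22D$.

If $\iota$ violates $\Pi_{ab}$, the same display implies
$$1\le\epsilon_{ab}+o_{ab}+o'_{ab}+\sum_{(i,j)\notin\Pi_{ab}}z_{abij}^2 .$$
Thus $\operatorname{viol}(\iota)\le55D$, and rigidity gives
$$\Pr_a[\iota_a\ne\iota_a^*]\le55D/\xi.\tag{2}$$

**Step 3: the defect controls the distance.** Suppose $D=0$. Then $\iota=\iota^*$, $w=0$ and $y_a=C(\iota^*_a)$. Each $x_a$ and $z_{ab}$ is the correct indicator up to sign, and $g_4=0$ makes all signs positive. Hence $u=\pm v$.

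Now suppose $D\le1$. By (1) and (2), $\mathbb E(y_{al}-C_l(\iota_a^*))^2\le478D/\xi$. Also $w^2\le D$, and $\mathbb E\|x_a\|^2,\mathbb E\|z_{ab}\|^2\le2$. Therefore
$$\operatorname{dist}(u,v)^2\le2\|u/t-v\|^2\le958D/\xi+24\eta^2\le958D/\xi+\delta^2/2 .$$
In all cases, $\operatorname{dist}(u,v)\ge\delta$ implies $D\ge\xi\delta^2/2000$.

**Step 4: some test detects the defect.** One of the nine terms of $D$ is at least $D/9$. If it is a scalar test, that test is present in every type. Otherwise some table $F$ has $\mathbb E|F|\ge D/9$, and so some entry test has absolute value at least $D/(9s^2L)$.

For signed tests, use Khintchine's inequality $\mathbb E_\sigma|\langle\sigma,r\rangle|\ge\|r\|_2/\sqrt3$. Every table has $s$ rows, so
$$\max_{\sigma,\sigma'}\mathbb E_{a,j}\sigma_a\sigma'_jF_{aj}\ \ge\ \mathbb E_\sigma\mathbb E_j\big|\mathbb E_a\sigma_aF_{aj}\big|\ \ge\ \frac{\mathbb E_j\|F_{\cdot j}\|_2}{\sqrt3\,s}\ \ge\ \frac D{9\sqrt{3s}} .$$

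**Step 5: from tests to the invariance gap.** Consider the residual
$$W=\frac{(1+t^2)Y-t\,u^\top X}{\sqrt{1+t^2}}=\frac{Y-t\,u^\top\zeta}{\sqrt{1+t^2}} .$$
Under $\mathsf P_0$, it is standard normal and independent of $u^\top X$. Given $u^\top X$, it is a bijective function of $Y$. Convexity of KL therefore gives, for each $e$,
$$\mathcal I_{\rm gap}(u)\ge\mathrm{KL}\big(\mathrm{Law}_e(W)\,\|\,\mathcal N(0,1)\big).$$
Under $\mathsf P_{A_f}$ we have $W\sim\mathcal N(0,1+\chi_f)$, where $\chi_f=R^2(u)\,c_0t^2f$ and $|\chi_f|\le1/2$. For Types I and II this yields
$$\mathcal I_{\rm gap}(u)\ge\max_f\tfrac12\big(\chi_f-\ln(1+\chi_f)\big)\ge\max_f\chi_f^2/6.\tag{3}$$

For Type III, let $\psi(W)=e\cos(\sqrt2W)-2\sqrt e\cos W+1$, so that $|\psi|<8$. For $|\chi|\le1/2$, its mean under $\mathcal N(0,1+\chi)$ is $(1-e^{-\chi/2})^2\ge\chi^2/8$, and this mean is zero at $\chi=0$. Pinsker's inequality gives
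$$\mathcal I_{\rm gap}(u)\ge2^{-13}\big(\mathbb E_f\chi_f^2\big)^2.\tag{4}$$
Here $f$ is drawn with the mixture weights, each of which is $\Omega(1/(s^2L))$.

If $\mathcal I_{\rm gap}(u)=0$, then all tests vanish, so $D=0$ and $u=\pm v$. This proves identifiability. If $R^2(u)\ge1/4$, then $t^2\ge1/3$ and $|\chi_f|\ge c_0|f|/12$. Steps 3 and 4, combined with (3) and (4), now give the three margins. ∎

### B.5 Proof of Lemma 3.8

Only $A_{g_2}$ depends on the relations. It is diagonal, with entry $c_0/\eta^2$ at each forbidden $z$-coordinate and zero elsewhere. For any $z$-coordinate $k$, the mean of $\cos X_k$ under $\mathsf P_A$ is $e^{-(1+A_{kk})/2}$.

Consider the environment containing $g_2$, where that test has weight $1$ or $1/8$. There, $\mathbb E\cos X_k$ takes one of two known values, according to whether $k$ is forbidden. The two values differ by a positive constant. By Hoeffding's inequality and a union bound, $O(\log d)$ samples determine all relations with probability at least $1-1/d$. Searching $[q]^s$ then finds $\iota^*$, and hence $v$. ∎

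### B.6 Proof of Lemma 3.9

Write the $y$-coordinates of $u$ as $(\tilde u_a/\sqrt s)_a$, so that $\mathbb E_a\|\tilde u_a\|^2\le1$. Put $\bar C(i)=C(i)/\sqrt L$. The other coordinates contribute at most $\rho+\sqrt2\eta\le\rho+\alpha/2$ to $|\langle u,v\rangle|$. Therefore
$$\mathbb E_a|\langle\tilde u_a,\bar C(\iota_a^*)\rangle|\ge\alpha/2 .$$
Let $\Lambda_a=\{i:|\langle\tilde u_a,\bar C(i)\rangle|>\frac\alpha4\|\tilde u_a\|\}$, and let $\varphi$ be the fraction of lists containing the correct label. Cauchy–Schwarz gives $\alpha/2\le\alpha/4+\sqrt\varphi$, so $\varphi\ge\alpha^2/16$.

Suppose $|\Lambda_a|=n\ge1$. Sum the vectors $\bar C(i)$ for $i\in\Lambda_a$, with signs chosen to correlate positively with $\tilde u_a$. The sum has norm greater than $n\alpha/4$ and at most $\sqrt{n+\beta n^2}$. Since $\beta=\alpha^2/32$, this forces $n<32/\alpha^2$. ∎

### B.7 Proofs of Theorems 3.10, 3.11 and 4.3, and Corollary 3.12

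Throughout, take $\ell=32/\alpha^2$ and $\varphi=\alpha^2/16$.

**Theorem 3.10.** Apply Construction 3.5 to the CSP of Lemma 3.3 with $s=\lfloor\log m\rfloor$. Then $q$ and $d$ are $m^{\Theta(1)}$, and $s\le L=O(\log d)$. Lemmas 3.6 and 3.7 give (a), and Lemma 3.8 gives (b).

Under $\mathsf P_0$, the least-squares coefficient is proportional to $e_0$, which has overlap $\rho$. By Lemma 3.9, overlap $\rho+\alpha$ would give a cover. The parameters of the environments are computable from the CSP, so Lemma 3.3 would then contradict Hypothesis 3.1. ∎

**Theorem 3.11.** A uniquely solvable CSP is $s^{-2}$-rigid, and $s^2L=O(d)$. Apply Lemmas 3.6–3.9 and Lemma 3.4. ∎

**Theorem 4.3.** Use Lemma 3.3 with the given $s$ and build the Type II instance, noting that $s\le\log q\le L$. By Lemma 3.7 we may take $\Delta=\Theta(1/s)$. Moreover $\log(d|\mathcal E|)=\Theta(\log q)=\Theta(\log^2m/s)$. By Lemmas 3.9 and 3.3, the proposed algorithm would recover the clique in time
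$$(d|\mathcal E|)^{o(s)}\,\mathrm{poly}(q)=2^{o(\log^2m)},$$
because $s\to\infty$. This contradicts the strong form of Hypothesis 3.1. ∎

**Corollary 3.12.** Put $\omega=\rho+2\alpha$, and let $c=\mathbb E[\hat Y(X)X]$ in the test environment. Bessel's inequality gives $\mathbb E\hat Y^2\ge\|c\|^2/2$, so
$$\mathbb E(Y-\hat Y)^2\ge1-\langle c,v\rangle+\|c\|^2/2 .$$
Error at most $1-\omega^2/2$ forces $\langle c,v\rangle\ge(\omega^2+\|c\|^2)/2$. Hence $\|c\|\ge\omega^2/2$ and $\langle c/\|c\|,v\rangle\ge\omega$.

The test law of $X$ does not depend on $v$. By Chebyshev's inequality, $d^4$ simulated draws estimate $c$ within $o(1)$ with probability $1-o(1)$. Normalizing the estimate contradicts Theorem 3.10(c). ∎

### B.8 Proof of Proposition 4.1

**Homogenization.** Add a coordinate $u_0$ and use the forms
$$\tfrac13\big(u^\top B_ju+u_0b_j^\top u+c_ju_0^2\big),\qquad\pm\big(u_0^2-\|u\|^2\big).$$
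They have norm at most one and are nonpositive at $(1,v)/\sqrt2$. If a unit vector makes them all at most $\varepsilon'\le1/2$, then $\|u/u_0\|=1+O(\varepsilon')$ and $p_j(u/u_0)\le12\varepsilon'$. Normalizing $u/u_0$ changes each $p_j$ by $O(\varepsilon')$. It therefore suffices to treat $p_j(u)=u^\top B_ju$.

**The search tree.** Let $\lambda=c\varepsilon^2/\log M$ for a small absolute constant $c$, and let $c_1=\frac12\ln\frac{289}{288}$. On positive semidefinite matrices of trace one, the function
$$\Phi(Q)=\ln\det(I+Q/\lambda)$$
is concave and takes values in $[0,1/\lambda]$. Each node of the tree is a convex set $\mathcal K$ of such matrices. The root is defined by $\operatorname{tr}(B_jQ)\le\varepsilon/2$ for all $j$.

At a node, compute $P\in\mathcal K$ with $\Phi(P)\ge\max_{\mathcal K}\Phi-c_1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $z_i$. If $\lambda_2\le\lambda$, the node is a leaf. Otherwise put
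$$\tilde Q_{ij}=\frac{z_i^\top Qz_j}{\sqrt{(\lambda+\lambda_i)(\lambda+\lambda_j)}},$$
and create four children, each adding one of the linear constraints
$$\tilde Q_{11}\le\tfrac38,\qquad\tilde Q_{22}\le\tfrac38,\qquad\tilde Q_{12}\ge\tfrac18,\qquad\tilde Q_{12}\le-\tfrac18 .$$
For $Q=vv^\top$ we have $\tilde Q_{12}^2=\tilde Q_{11}\tilde Q_{22}$. Either one of these diagonal entries is at most $1/4$, or $|\tilde Q_{12}|>1/4$. So $vv^\top$ satisfies one of the four constraints with slack $1/8$. Following such children from the root defines the *correct path*.

**Depth.** Let $Q$ belong to a child. Since $\tilde P_{11},\tilde P_{22}>1/2$ and $\tilde P_{12}=0$, the matrix $H=\tilde Q-\tilde P$ has an entry of absolute value at least $1/8$. Hence one of its eigenvalues $h_i$ has absolute value at least $1/8$. All of them exceed $-1$, because $I+H$ is congruent to $\lambda I+Q$. Therefore
$$\Phi\Big(\frac{P+Q}2\Big)-\frac{\Phi(P)+\Phi(Q)}2=\frac12\sum_i\ln\Big(1+\frac{h_i^2}{4(1+h_i)}\Big)\ge c_1 .$$
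The midpoint lies in $\mathcal K$, so $\Phi(Q)\le\max_{\mathcal K}\Phi-c_1$. The maximum thus falls by at least $c_1$ at each level, and the correct path reaches a leaf within depth $1/(c_1\lambda)$. Truncated at that depth, the tree has $4^{O(1/\lambda)}=M^{O(1/\varepsilon^2)}$ nodes.

**Cost per node.** Put $\mu=\lambda/32$. Because of the slack, every node on the correct path contains the Frobenius ball of radius $\mu/d$ around $(1-\mu)vv^\top+\mu I/d$, within the symmetric trace-one matrices. The ellipsoid method therefore finds $P$ at these nodes in time $\mathrm{poly}(d,M,1/\lambda)$. We abandon any node where it fails within that time.

**Rounding.** At a leaf, take $u=\sum_i\sigma_i\sqrt{\lambda_i}z_i$ with independent uniform signs $\sigma_i$. This is a unit vector. For $B=B_j$,
$$u^\top Bu-\operatorname{tr}(BP)=\sigma^\top\Gamma\sigma,\qquad\Gamma_{ik}=\mathbf 1_{i\ne k}\sqrt{\lambda_i\lambda_k}\,z_i^\top Bz_k .$$
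Let $\Gamma'$ be $\Gamma$ without its first row and column. Since $\lambda_k\le\lambda$ for $k\ge2$, $\sum_i\lambda_i=1$ and $\|B\|\le1$,
$$\sum_k\Gamma_{1k}^2\le\lambda,\qquad\|\Gamma'\|_F^2\le\lambda,\qquad\|\Gamma'\|\le2\lambda .$$
Apply Hoeffding's inequality to the terms involving $\sigma_1$. For the remaining terms, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a zero-diagonal matrix satisfies
$$\Pr\big[|\sigma^\top\Gamma'\sigma|>x\big]\le2\exp\big(-c'\min\{x^2/\|\Gamma'\|_F^2,\ x/\|\Gamma'\|\}\big).$$
Together these give $\Pr[|\sigma^\top\Gamma\sigma|>\varepsilon/2]\le4e^{-c''\varepsilon^2/\lambda}$, where $c',c''>0$ are absolute constants. For small enough $c$, a union bound shows that $u^\top B_ju\le\varepsilon$ for all $j$ with probability $0.99$. Round at every leaf, and return a vector that passes this check. ∎

### B.9 Proofs of Theorem 4.2 and Corollary 4.4

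**Theorem 4.2.** Let $\mu_e=\mathbb E_eX$, $\Sigma_e=\operatorname{Cov}_e(X)$ and $c_e=\operatorname{Cov}_e(X,Y)$. Consider the $O(|\mathcal E|)$ polynomials
$$\pm u^\top(\mu_e-\mu_1),\qquad\pm u^\top(c_e-c_1),\qquad\pm u^\top(\Sigma_e-\Sigma_1)u,\qquad\tau\operatorname{Var}(Y)\,u^\top\Sigma_1u-(u^\top c_1)^2.\tag{5}$$
All are nonpositive at $v$.

By Gaussian mean and covariance concentration, $O((d+\log|\mathcal E|)/\varepsilon^2)$ samples per environment estimate all their coefficients within $\varepsilon$ in norm, with probability $0.99$. Subtract $\varepsilon$ from each empirical polynomial, so that $v$ remains feasible. After rescaling by a constant, Proposition 4.1 returns a unit $u$ at which every polynomial in (5) is at most $O(\varepsilon)$.

The last polynomial gives $R^2(u)\ge\tau-O(\varepsilon)$. The others show that the bivariate Gaussian laws of $(u^\top X,Y)$ have means and covariances within $O(\varepsilon)$ of each other. Their covariance eigenvalues lie in $[1/K,K]$, so their pairwise KL divergences are $O(\varepsilon^2)$. The chain rule gives $\mathcal I_{\rm gap}(u)=O(\varepsilon^2)$.

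Take $\varepsilon=c\sqrt\Delta$ with $c=c(K,\tau)$ small. Then $R^2(u)\ge\tau/2$ and $\mathcal I_{\rm gap}(u)<\Delta$. Definition 2.3 forces $\operatorname{dist}(u,v)<\delta$. ∎

**Corollary 4.4.** Only the solver for the empirical system needs to change. Rounding $v$ to $O(\log(d/\varepsilon))$ bits per coordinate preserves its norm and all inequalities up to $\varepsilon$. Finding a vector with these properties is an NP search problem. It can be solved in randomized polynomial time if $\mathsf{NP}\subseteq\mathsf{BPP}$.

If $|\mathcal E|=O(1)$, add the constraints $\|u\|^2\le1$ and $\|u\|^2\ge1$. Bienstock (2016) shows that, for a feasible system of a fixed number of quadratic inequalities of which one is strictly convex, an $\varepsilon$-feasible point can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

In both cases, normalize the output and conclude as in the proof of Theorem 4.2. ∎
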